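\documentclass{elsarticle}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\begin{document}
\begin{frontmatter}

\title{Capacity of Knowledge Transfer by Small Cascades of Linear Functionals on Random Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An Artificial Intelligence (AI) system can be corrected by attaching $p$ units, each a conjunction of $r$ thresholded linear functionals, which together respond to its $k$ errors and to none of its $M$ correct states. We find the limit of this method when all states are i.i.d.\ Gaussian or equidistributed in an ellipsoid in $\R^n$, the numbers $p\ge1$ and $r\ge2$ are fixed, and $n$ is large. A classical construction handles $k\le pn$ for every $M$. For $k=pn+s$ we prove that the largest admissible $M$ is, up to constant factors,
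\[
n\,(n/s)^{r-1}\,p^{k/s}.
\]
This holds for $1\le s\le n$ if $p=1$, and for $\sqrt n\le s\le n$ if $p\ge2$. For smaller $s$ the upper bound is unchanged and the lower bound has $k/(s+4p^2)$ in the exponent. Thus a conjunction of two functionals isolates $n$ errors from any number of states, but $n+1$ errors only from order $n^2$ states. In the same model, if $M/n\to\infty$, a fixed number $q\ge2$ of thresholded functionals combined by arbitrary logic can correct $(\lfloor q/2\rfloor+o(1))n$ errors and no more.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Tyukin, Gorban, Sofeikov and Romanenko \cite{TGSR} proposed to teach a ``student'' AI without re-training it. The states on which it disagrees with a ``teacher'' are split into $p$ clusters, and each cluster is cut off by one linear functional or by a conjunction of two. Their separation theorems concern i.i.d.\ states in $\R^n$, and their main message is that two inner products suffice for $k\ll n$ errors. Later work treats further ensembles and clustered data \cite{TGGP,GGMST}, and gives optimal bounds and necessary and sufficient conditions for separating single points \cite{GGT,GGMT}. The capacity of one functional has been studied since \cite{Cover,Gardner}.

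For cascades, the classical bounds are far apart. Baum \cite{Baum} encloses $n$ points between two close parallel hyperplanes, so $p$ two-functional units correct $pn$ errors whatever the number $M$ of correct states. Counting dichotomies as in \cite{Cover} excludes nothing for $p$ units of $r$ functionals until $k$ is about $rpn$.

We show that the true limit lies just above Baum's bound, and we determine the trade-off there. Let the states be i.i.d.\ Gaussian or equidistributed in an ellipsoid, fix $p\ge1$ and $r\ge2$, and let $k=pn+s$ with $1\le s\le n$. Separation is unlikely once $M$ exceeds a large multiple of
\begin{equation}\label{eq:law}
M_*=n\,(n/s)^{r-1}p^{k/s}.
\end{equation}
If $p=1$ or $s\ge\sqrt n$, it is likely when $M$ is below a small multiple of $M_*$. The factor $(n/s)^{r-1}$ comes from the $r-1$ thinnest directions of a cluster, $p^{k/s}$ from the choice of clusters, and $n$ from adjusting the functionals to the correct states.

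The closest earlier results known to us concern random matrices. Shmalo \cite{Shmalo} and Wen, H\"aggblom and Yang \cite{WHY} found logarithmic asymptotics for the least singular value over all nearly square row submatrices. The latter paper also treats partitions into two parts, with $o(n/\log n)$ surplus rows. Here we need constant-factor accuracy, $p$ parts, and $r-1$ directions at once. We must also control all polyhedra with $r$ facets, including those chosen after the correct states are seen.

Section \ref{sec:math} proves the two bounds. Section \ref{sec:limits} derives capacities from them and treats arbitrary logic. Section \ref{sec:example} compares several designs of equal cost, and Section \ref{sec:conclusion} lists what remains open.

\section{Mathematical background}\label{sec:math}

Let $\M=\{x_1,\dots,x_M\}$ and $\Y=\{x_{M+1},\dots,x_{M+k}\}$ consist of i.i.d.\ points with distribution $\mu$ in $\R^n$. As in \cite{TGSR}, a linear functional includes a threshold: $\ell(x)=\ip wx-\theta$. An \emph{$r$-unit} is a set $\{\ell_1\ge0,\dots,\ell_r\ge0\}$. Let $\mathcal P_{p,r}(M,k)$ be the probability that some union of $p$ such units contains $\Y$ and is disjoint from $\M$.

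Throughout, $\mu$ is a non-degenerate Gaussian distribution or the equidistribution in an ellipsoid. By affine invariance we take it to be standard Gaussian or the equidistribution in the centred ball of radius $\sqrt{n+2}$. Positive constants $c,C$ may change from line to line. They depend only on the fixed parameters of a statement, and $n$ is assumed large in terms of these parameters.

We put $d=r-1$ and $\tilde x=(1,x)$. We write $P_L$ for the orthogonal projection onto $L$, $\chi_m$ for the length of a standard Gaussian vector in $\R^m$, and $\Psi(u)=P(\chi_1\le u)$. Three elementary properties will be used.

\begin{itemize}
\item[(P1)] For every subspace $L$, the density of $P_Lx$ is at most $1$. For fixed $\dim L$ and $K$, it is at least $c$ on the centred ball of radius $K$.
\item[(P2)] Given $P_Lx$, the vector $x^\perp=x-P_Lx$ is standard Gaussian in $L^\perp$ or equidistributed in a centred ball of $L^\perp$ of radius at most $\sqrt{n+2}$. For fixed $\dim L$ it is therefore subgaussian with an absolute constant.
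\item[(P3)] Let $z_1,\dots,z_m\in\R^{n+1}$, $m\ge n$, be independent, with $\E\exp(\ip a{z_j}^2/K)\le2$ for all unit $a$. With probability at least $1-e^{-m}$, we have $\sum_j\ip a{z_j}^2\le20Km$ for all unit $a$.
\end{itemize}

Property (P1) follows from the explicit densities and the inequality $\omega_{j-1}/\omega_j\le\sqrt{(j+1)/2\pi}$ for volumes of unit balls. Property (P3) is the exponential Markov inequality on a $1/2$-net of the sphere.

\subsection{When separation is impossible}

\begin{theorem}\label{th:upper}
Fix $p\ge1$ and $r\ge2$, and let $\mu$ be as above. For $k=pn+s$ with $1\le s\le n$, and for every $M\ge1$,
\[
\mathcal P_{p,r}(M,k)\le\left(\frac{CM_*}{M}\right)^{s}+Ce^{-n},
\]
where $M_*$ is given by (\ref{eq:law}).
\end{theorem}

For a finite set $S$, let $\Sigma$ be the covariance matrix of the uniform distribution on $S$, with eigenvalues $\sigma_1^2\le\dots\le\sigma_n^2$. Define the \emph{thickness} of $S$ as
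\[
V(S)=\prod_{i=1}^{d}\min(\sigma_i,1).
\]
We show that thin sets are rare and that thick sets cannot be isolated. For $d=1$, the first lemma is an analogue of the estimate in \cite{RV} for matrices with independent entries.

\begin{lemma}\label{lem:thin}
Fix $d\ge1$. If $S$ consists of $N=n+t$ i.i.d.\ points from $\mu$, $1\le t\le n$, then $P\big(V(S)\le v(t/n)^d\big)\le(Cv)^t$ for all $v>0$.
\end{lemma}

{\it Proof of Lemma \ref{lem:thin}}. We may take $v<1$. With $u_i=\sigma_in/t$, the event implies $\prod_{i\le d}\min(u_i,1)\le v$. Hence, for some $1\le h\le d$, the event $A_h=\{u_h\le1,\ u_1\cdots u_h\le v\}$ occurs. Fix $h$.

\emph{Reduction to $h$ columns.} Let $(X_1,X_2)$ be the $N\times n$ matrix whose rows are the points, where $X_1$ has $h$ columns. Let $F\subset\R^N$ be the orthogonal complement of $(1,\dots,1)$ and the columns of $X_2$. Its dimension is $m=t+h-1$. Regard $Z=P_FX_1$ as an $m\times h$ matrix, in an orthonormal basis of $F$ determined by $X_2$. By the Schur complement formula, $N(Z^TZ)^{-1}$ is the upper left $h\times h$ block of $\Sigma^{-1}$. Thus
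\begin{equation}\label{eq:schur}
N(Z^TZ)^{-1}\succeq O\,\mathrm{diag}(\sigma_1^{-2},\dots,\sigma_h^{-2})\,O^T,
\end{equation}
where the columns of $O$ are the first $h$ coordinates of the corresponding unit eigenvectors, taken with random signs.

By rotation invariance, $O$ is independent of the eigenvalues. It is distributed as $G_1(G^TG)^{-1/2}$, where $G$ is an $n\times h$ standard Gaussian matrix with top square block $G_1$. With probability at least $c^t$ we have both $\|G_1-2\sqrt t\,I\|\le1$ and $\|G\|\le C\sqrt n$, and then $\|O^{-1}\|^2\le Cn/t$. So (\ref{eq:schur}) gives
\begin{equation}\label{eq:omega}
c^tP(A_h)\le P(Z\in\Omega),\qquad
\Omega=\{Z:\ \|Z\|^2\le Ct,\ \det Z^TZ\le(Ct)^hv^2\}.
\end{equation}

\emph{Volume of $\Omega$.} For a standard Gaussian $m\times h$ matrix $Z$, the quantity $(\det Z^TZ)^{1/2}$ is a product of independent variables $\chi_t,\dots,\chi_{t+h-1}$. We have $P(\chi_t\le u)\le(Cu/\sqrt t)^t$ and, for $1\le i<h$,
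\[
\E\chi_{t+i}^{-t}=2^{-t/2}\Gamma(i/2)/\Gamma((t+i)/2)\le(C/\sqrt t)^t.
\]
So $\Omega$ has Gaussian measure at most $(Cv)^t$. The Gaussian density is at least $c^t$ on $\Omega$, so the volume of $\Omega$ is also at most $(Cv)^t$.

\emph{Density of $Z$.} Let $f^*$ be the supremum of the density of $Z$ given $X_2$. By (\ref{eq:omega}), it remains to show $\E f^*\le C^t$. For Gaussian $\mu$ we have $f^*\le1$.

For the ball, write the $j$th row of $X_2$ as $\sqrt{n+2}\,\lambda_j\theta_j$. Here $\theta_j$ is a uniform unit vector independent of $\lambda_j$, and $\lambda_j^2$ has the distribution $\mathrm{Beta}(\frac{n-h}2,\frac{h+2}2)$. Given $X_2$, the rows of $X_1$ are independent, with densities
\[
f_j\le K_j=\max\big\{1,\ \omega_h^{-1}[(n+2)(1-\lambda_j^2)]^{-h/2}\big\}.
\]
Evaluating the Beta integrals gives $\E(K_j\lambda_j^{-2})\le C$.

We follow Ball's argument for sections of the cube \cite{Ball}. The geometric Brascamp--Lieb inequality \cite{Barthe} states that
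\[
\int\prod_jg_j(B_j\xi)^{c_j}\,d\xi\le\prod_j\Big(\int g_j\Big)^{c_j}
\]
for $g_j\ge0$ and $c_j>0$, provided $B_jB_j^T=I$ and $\sum_jc_jB_j^TB_j=I$. The density of $Z$ at $z\in F^h$ is the integral of $\prod_jf_j(z_j+\xi_j)$ over $\xi\in(F^\perp)^h$, where $z_j,\xi_j$ denote rows. Take $c_j=\|P_{F^\perp}e_j\|^2$, $B_j\xi=\xi_j/\sqrt{c_j}$ and $g_j(u)=f_j(z_j+\sqrt{c_j}\,u)^{1/c_j}$. Since $-c_j\ln c_j\le1-c_j$ and $\sum_j(1-c_j)=m$,
\[
f^*\le\prod_jc_j^{-hc_j/2}K_j^{1-c_j}\le e^{hm/2}\prod_jK_j^{1-c_j}.
\]

For a set $T$ of $m+1$ rows, let $\pi_T$ be the squared determinant of $X_2$ with these rows deleted, divided by $\det X_2^TX_2$. By the Cauchy--Binet formula, $\sum_T\pi_T=1$, and $\sum_{T\ni j}\pi_T$ is the squared distance from $e_j$ to the column space of $X_2$. This squared distance is at least $1-c_j$. As $K_j\ge1$, the inequality between geometric and arithmetic means yields
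\[
\prod_jK_j^{1-c_j}\le\sum_T\pi_T\prod_{j\in T}K_j.
\]
Let $\pi_T'$ be $\pi_T$ computed with independent copies $\lambda_j'$ in place of $\lambda_j$, $j\in T$. The numerator does not change. Using $\lambda_j\ge\lambda_j\lambda_j'$ and $\lambda_j\le1$ in the Cauchy--Binet expansion of the denominator, we get $\pi_T\le\pi_T'\prod_{j\in T}\lambda_j^{-2}$. Therefore $\E(\pi_T\prod_{j\in T}K_j)\le C^{m+1}\E\pi_T$. Summing over $T$ gives $\E f^*\le C^t$. $\square$

\medskip
The usual $\varepsilon$-net theorem would lose a factor $\ln(1/V)$ in the next lemma. We avoid this by covering only those functionals that are compatible with $S$. Compare \cite{Long}, where such a logarithm is removed for half-spaces.

\begin{lemma}\label{lem:thick}
Let $n<k\le(p+1)n$. There is $C_0=C_0(p,r)$ such that the following holds with probability at least $1-Ce^{-n}$. If $S\subset\Y$, $|S|>n$ and $V(S)\ge C_0n/M$, then every $r$-unit containing $S$ meets $\M$.
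\end{lemma}

{\it Proof of Lemma \ref{lem:thick}}. Let $\tilde\Sigma=|S|^{-1}\sum_{y\in S}\tilde y\tilde y^T$. We claim that, with probability at least $1-2e^{-n}$, all $S\subset\Y$ with $|S|>n$ satisfy
\begin{equation}\label{eq:regular}
\tilde\Sigma\preceq CI,\qquad\det\tilde\Sigma\ge c^n.
\end{equation}
The first bound is (P3). For the second, $\Delta=|\det(\tilde y_0,\dots,\tilde y_n)|$ is the product of the distances from each $y_j$, $j\ge1$, to the affine hull of its predecessors. By (P1), the distance to an affine subspace of codimension $m$ is below $u\sqrt m$ with probability at most $\min\{1,(Cu)^m\}\le Cu$. Hence $\E\Delta^{-1/2}\le C^n(n!)^{-1/4}$. By Markov's inequality and a union bound over at most $2^k$ sets, all $(n+1)$-subsets of $\Y$ have $\Delta^2\ge c^nn!$, except with probability $e^{-n}$. This proves (\ref{eq:regular}). Fix such a set $\Y$.

\emph{A net of functionals.} Identify $a\in\R^{n+1}$ with $\ell(x)=\ip a{\tilde x}$. After rescaling, every unit containing $S$ is defined by $r$ elements of
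\[
\mathcal A=\{a:\ \ell\ge0\text{ on }S,\ a^T\tilde\Sigma a=1\},
\]
a zero functional being replaced by the constant $1$. By (\ref{eq:regular}) and comparison of volumes, $\mathcal A$ contains a Euclidean $\delta$-net of at most $(C/\delta)^{n+1}$ points, for any $\delta\le1$.

\emph{A core inside each unit.} Fix $\ell_1,\dots,\ell_r$ from the net, with linear parts $w_1,\dots,w_r$ contained in an $r$-dimensional subspace $L$. Put
\[
z_i=\frac{\sum_{y\in S}(1+\ell_i(y))\,y}{\sum_{y\in S}(1+\ell_i(y))},\qquad z=\frac1r\sum_{i=1}^rz_i.
\]
Each $z_i$ lies in the convex hull of $S$ and satisfies $\ell_i(z_i)=1$. Also $\|z_i\|\le C$, by the Cauchy--Schwarz inequality and (\ref{eq:regular}). Hence $\|z\|\le C$ and $\ell_i(z)\ge1/r$ for all $i$.

Let $\Sigma'$ be $\Sigma$ with its eigenvalues truncated at $1$, and let $\Sigma_L'$ be its compression to $L$. Let $\mathcal E$ be the image of the unit ball of $L$ under $(\Sigma'_L)^{1/2}/(2r)$. Since $w_i^T\Sigma w_i\le1$, we have $|\ip{w_i}{\xi}|\le1/(2r)$ on $\mathcal E$. As $\dim L=r$, there is a unit vector $u\in L$ with $\ip{w_i}u\ge0$ for all $i$. Therefore all $\ell_i$ are at least $1/(2r)$ on
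\[
D=\{x:\ P_Lx\in P_Lz+\mathcal E+[0,u]\}.
\]
The volume of $\mathcal E+[0,u]$ is at least the $d$-dimensional volume of the projection of $\mathcal E$ along $u$. By Cauchy interlacing, this is at least $cV(S)$. Since $\|P_Lx\|\le C$ on $D$, property (P1) gives $\mu(D)\ge c_1V(S)$.

\emph{The core cannot be emptied.} Let $V(S)\ge C_0n/M$ and $m=\lfloor c_1C_0n/2\rfloor$, with $C_0$ so large that $m\ge n$. By Chernoff's bound, $D$ contains $m$ points of $\M$, except with probability $e^{-m/4}$. The first $m$ of them are i.i.d.\ from $\mu$ conditioned on $D$. By (P2) and (P3), except with probability $e^{-m}$, they satisfy
\[
\sum_x\ip a{\tilde x}^2\le C_1m\|a\|^2\quad\text{for all }a,
\]
with $C_1$ independent of $C_0$ and $\delta$.

Suppose that each $\ell_i'$ is within $\delta$ of $\ell_i$ and that their unit contains none of these points. At each point, some $|\ell_i-\ell_i'|$ is at least $1/(2r)$. Hence $m/(4r^2)\le rC_1m\delta^2$. Fix $\delta$ so small that this is false. There are at most $2^k(C/\delta)^{r(n+1)}$ choices of $S$ and of net points. A union bound finishes the proof once $C_0$ is large. $\square$

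\medskip
{\it Proof of Theorem \ref{th:upper}}. Suppose $p$ units separate $\Y$ from $\M$, and assign each point of $\Y$ to a unit containing it. While some part has fewer than $n$ points, move to it a point from a part with more than $n$. We obtain parts $S_j$ of sizes $n+t_j$, with $t_j\ge0$ and $\sum t_j=s$. Every part with $t_j\ge1$ still lies in its unit. On the event of Lemma \ref{lem:thick}, all these parts have $V(S_j)<C_0n/M$.

For a fixed partition the parts are independent. By Lemma \ref{lem:thin}, the probability that they are this thin is at most
\[
\prod_{t_j\ge1}\left[\frac{Cn}M\Big(\frac n{t_j}\Big)^d\right]^{t_j}\le\left[\frac{Cn}M\Big(\frac{pn}s\Big)^d\right]^s,
\]
where we used the convexity of $t\ln t$. There are at most $p^k$ partitions, and the theorem follows. $\square$

\medskip
A similar union bound, over partitions into two parts, is used for phase retrieval in \cite{BCMN,WHY}.

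\subsection{When separation is possible}

\begin{theorem}\label{th:lower}
Fix $p\ge1$, $r\ge2$ and $\vartheta\in(0,1)$, and let $\mu$ be as above. There is $c>0$ such that, for large $n$ and $k=pn+s$ with $1\le s\le n$,
\[
M\le c\,n\,(n/s)^{r-1}p^{k/(s+4p^2)}\quad\Longrightarrow\quad\mathcal P_{p,r}(M,k)\ge1-\vartheta.
\]
In particular, if $p=1$ or $s\ge\sqrt n$, then $M\le c'M_*$ suffices, with $c'=c'(p,r,\vartheta)>0$.
\end{theorem}

Call a finite set $S$ \emph{$\Lambda$-flat} if there are vectors $w_1,\dots,w_d$ which span a parallelepiped of $d$-dimensional volume at least $\Lambda$ and satisfy $|\ip{w_i}y|\le1$ for all $i$ and all $y\in S$.

The first lemma turns flatness into separation. The idea of removing order $n$ unwanted points with one functional appears in \cite{GBRT,TGSR}. Here no functional is spare, so we perturb one that is already in use.

\begin{lemma}\label{lem:expel}
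Let $S$ be a deterministic $\Lambda$-flat set of at most $2n$ points, each of norm at most $2\sqrt n$. If $M\le c(r,\vartheta)\,n\Lambda$, then with probability at least $1-\vartheta$ some $r$-unit contains $S$ and misses $\M$.
\end{lemma}

{\it Proof of Lemma \ref{lem:expel}}. In this proof $c,C$ depend only on $r$. Let $M\le\gamma n\Lambda$, $L=\mathrm{span}(w_i)$ and $u_i(x)=\ip{w_i}x$. By (P1), the density of $(u_1,\dots,u_d)$ is at most $1/\Lambda$. Among the points $x\in\M$ with $|u_i(x)|\le4d$ for all $i\ge2$, call those with $|u_1(x)|\le8d$ \emph{inner} and the others \emph{outer}. Let $m$ be the number of inner points, and put
\[
H=-\sum_{x\text{ outer}}\ln\Psi\big(\sqrt n\,|u_1(x)|/\|x^\perp\|\big).
\]
The function $-\ln\Psi$ is integrable on $(0,\infty)$, so (P2) gives $\E(m+H)\le CM/\Lambda\le C\gamma n$. The expected number of inner points with $\|x^\perp\|<\sqrt n/2$ is at most $Ce^{-cn}M/\Lambda$. This follows from independence in the Gaussian case and from comparison of volumes for the ball. So, with probability at least $1-\vartheta/2$, there are no such points and $m+H\le C\gamma n/\vartheta$. Assume this, with $\gamma$ so small that $m+H\le n$.

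Let $\mathcal Q$ be the convex set of $z\in L^\perp$ such that
\[
\|z\|\le1,\qquad|\ip zy|\le1\ \ (y\in S),\qquad|\ip zx|\le|u_1(x)|/2\ \ (x\text{ outer}).
\]
By the Khatri--\v Sid\'ak inequality \cite{Khatri,Sidak}, a symmetric slab and a symmetric convex set are non-negatively correlated under a centred Gaussian measure. Hence $2\sqrt n\,\mathcal Q$ has standard Gaussian measure, and therefore volume, at least $\frac34\Psi(1)^{2n}e^{-H}\ge e^{-Cn}$. Urysohn's inequality then gives $w(\mathcal Q):=\E\max_{z\in\mathcal Q}\ip gz\ge c\sqrt n$, where $g$ is standard Gaussian.

Condition on all $P_Lx$ and $\|x^\perp\|$, and on the outer points. This fixes $\mathcal Q$, while the directions of $x^\perp$ for inner $x$ remain independent and uniform. Multiply these directions by independent copies of $\chi_{n-d}$. We obtain the rows $g_x$ of a standard Gaussian matrix $G:L^\perp\to\R^m$.

Gordon's inequality \cite{Gordon}, for a set $\mathcal Q$ in the unit ball, states that
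\[
\E\min_{\|\lambda\|=1}\max_{z\in\mathcal Q}\ip\lambda{Gz}\ge w(\mathcal Q)-\sqrt m.
\]
The min-max is a $1$-Lipschitz function of $G$. So, with probability $1-o(1)$, the convex set $G\mathcal Q$ contains the centred ball of radius $w(\mathcal Q)/2-\sqrt m$, and all $\|g_x\|\le2\sqrt n$. The vector with coordinates $13d\|g_x\|/\|x^\perp\|$ has norm at most $52d\sqrt m$. For small $\gamma$ it lies in that ball. Thus some $z\in\mathcal Q$ has $\ip zx=13d$ for every inner $x$.

Replace $w_1$ by $w_1+z$. Now $\max_i|u_i|\le2$ on $S$, and $\max_i|u_i|>4d$ on $\M$. The $r$-unit
\[
\{u_1\ge-2,\ \dots,\ u_d\ge-2,\ u_1+\dots+u_d\le2d\}
\]
contains $S$ and lies in $\{\max_i|u_i|\le4d\}$. $\square$

\medskip
The next lemma supplies the flatness of a typical cluster. It passes from Euclidean to uniform bounds by Kashin's theorem, in the manner of \cite{LV}.

\begin{lemma}\label{lem:kashin}
Fix $h\ge0$ and $\vartheta\in(0,1)$. Let $G$ be an $N\times n$ standard Gaussian matrix, where $N=n+t$ and $1\le t\le2n$, and let $v\in\R^N$ be deterministic. With probability at least $1-\vartheta$:
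\begin{itemize}
\item[(a)] there are $w_1,\dots,w_h$ with $\|Gw_i\|_\infty\le1$ that span volume at least $c(n/t)^h$;
\item[(b)] there is $w$ with $\|v+Gw\|_\infty\le C\sqrt t\,\|v\|/n$.
\end{itemize}
\end{lemma}

{\it Proof of Lemma \ref{lem:kashin}}. Let $G=\sum_i\lambda_ia_ib_i^T$ be a singular value decomposition with $\lambda_1\le\lambda_2\le\cdots$. By \cite{Szarek}, for $j\le n/2$, the $j$th smallest singular value of an $n\times n$ standard Gaussian matrix is at most $Cj/\sqrt n$ with probability at least $1-Ce^{-cj^2}$. Apply this to the first $n$ rows of $G$, with $j=t+h+j_0$ and a large constant $j_0$. By interlacing, $\lambda_i\le Ct/\sqrt n$ for all $i\le h$, with probability at least $1-\vartheta/3$. If $j>n/2$, the same follows from $\|G\|\le C\sqrt n$.

The subspaces $F_0=\ker G^T$ and $F=F_0\oplus\mathrm{span}(a_1,\dots,a_h)$ are uniformly distributed, and $\dim F\le3N/4$. By Kashin's theorem \cite[Ch.~6]{Pisier}, with probability $1-o(1)$ such a subspace satisfies $\|z\|_1\ge c_2\sqrt N\|z\|$ for all $z\in F$. Equivalently, $P_F[-1,1]^N$ contains the ball of $F$ of radius $c_2\sqrt N$.

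Choose $z_i\in[-1,1]^N$ with $P_Fz_i=c_2\sqrt N\,a_i$. Then $z_i\perp F_0$, so $z_i=Gw_i$ for some $w_i$. For $i,j\le h$ we have $\ip{w_i}{b_j}=c_2\sqrt N\,\delta_{ij}/\lambda_j$. Projection does not increase volume, so (a) follows.

By Markov's inequality, $\|P_{F_0}v\|\le C\sqrt{t/N}\,\|v\|$ with probability at least $1-\vartheta/3$. Choose $z$ with $P_Fz=P_{F_0}v$ and $\|z\|_\infty\le C\sqrt t\,\|v\|/N$. Then $z-v\perp F_0$, so $z=v+Gw$ for some $w$. $\square$

\medskip
It remains to find an exceptionally good partition. Put
\[
\psi(u)=\int_0^1e^{-u^2\xi^2/2}\,d\xi=\sqrt{\pi/2}\,\Psi(u)/u.
\]
This function is decreasing, and for an absolute constant $c_0>0$,
\begin{equation}\label{eq:psi}
e^{-u^2/6}\le\psi(u)\le(1+c_0u^2)^{-1/2}.
\end{equation}
The left inequality is Jensen's. The right one holds because $(\psi^{-2}-1)/u^2$ is positive and continuous, with positive limits at $0$ and $\infty$.

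Let $p\ge2$, $N=n+t$ and $k=pN$, and define
\[
\nu=n-2p-1,\quad\tau=N-\nu,\quad B=e^{-3}p^{N/(\tau+1)},\quad\varepsilon=\frac1B\sqrt{\frac\tau{c_0\nu}}.
\]
Let $G$ be a $k\times n$ standard Gaussian matrix with rows $g_i$. Let $\pi$ be a uniformly random labelling of the rows by $1,\dots,p$ that uses each label $N$ times. Let $W=(w_1,\dots,w_p)$ be an independent uniformly random orthonormal frame in $\R^n$. Set
\[
\mathcal L(G)=\Psi(\varepsilon)^{-k}\,P_{\pi,W}\big(|\ip{w_{\pi(i)}}{g_i}|\le\varepsilon\text{ for all }i\big).
\]
This is the density, with respect to the law of $G$, of the following \emph{planted law}: draw $\pi$ and $W$, then draw independent Gaussian rows conditioned on $|\ip{w_{\pi(i)}}{g_i}|\le\varepsilon$.

\begin{lemma}\label{lem:planted}
Fix $p\ge2$ and $\vartheta\in(0,1)$. There are $\eta,\delta>0$ such that $P(\mathcal L<\eta)\le\vartheta$ for large $n$ and all $1\le t\le\delta n$.
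\end{lemma}

The second moment of $\mathcal L$ does not tend to $1$. We account for the excess by a single determinant, in the spirit of small subgraph conditioning \cite{RW} and its use for perceptrons \cite{ALS}.

\medskip
{\it Proof of Lemma \ref{lem:planted}}. Here $c,C$ depend only on $p$, and $o(1)$ is uniform in $t$. For small $\delta$ the ratio $N/(\tau+1)$ is large, so
\[
B\ge1,\qquad pN/B\le\tau,\qquad k\varepsilon^2\le\tau,\qquad N<2\nu.
\]
Put $R=(1-1/p)^{-p^2/2}$.

\emph{The second moment.} Let $(\pi',W')$ be an independent copy of $(\pi,W)$. Let $m_{ab}$ be the number of rows with $\pi(i)=a$ and $\pi'(i)=b$, and let $Q=(q_{ab})=W^TW'$. Then
\[
\E\mathcal L^2=\E\prod_{a,b}\kappa(q_{ab})^{m_{ab}},
\]
where $\Psi(\varepsilon)^2\kappa(q)$ is the probability that two standard normal variables with correlation $q$ both lie in $[-\varepsilon,\varepsilon]$. Write $y=\sqrt{1-q^2}$. Given the first variable, the second lies in this interval with probability at most $\Psi(\varepsilon/y)$. So
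\begin{equation}\label{eq:kappa}
\kappa(q)\le\frac{\psi(\varepsilon/y)}{y\,\psi(\varepsilon)}\le\frac1y.
\end{equation}

The matrix $Q$ is distributed as a $p\times p$ corner of a random orthogonal matrix. On $\{\|Q\|<1\}$ its density is proportional to $\det(I-QQ^T)^{\nu/2}$ \cite[Ch.~7]{Eaton}, with normalizing constant $(1+o(1))(n/2\pi)^{p^2/2}$. By Hadamard's inequality,
\[
\det(I-QQ^T)\le\prod_a\Big(1-\sum_bq_{ab}^2\Big)\le\prod_{a,b}(1-q_{ab}^2).
\]
Hence
\begin{equation}\label{eq:factor}
\E\mathcal L^2\le(1+o(1))\,\E\prod_{a,b}J(m_{ab}),\qquad J(m)=\sqrt{\frac n{2\pi}}\int_{-1}^1y^\nu\kappa(q)^m\,dq.
\end{equation}
By (\ref{eq:kappa}) and $y\le e^{-q^2/2}$, we have $J(m)\le\sqrt{n/(\nu-m)}$ for $m<\nu$, and $J(\nu)\le\sqrt n$. Now let $m=\nu+j$ with $1\le j\le\tau$, and put $u=\varepsilon/y$. Bernoulli's inequality gives $(1+c_0u^2)^{m/j}\ge c_0u^2m/j$. With (\ref{eq:psi}) and (\ref{eq:kappa}), this yields
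\[
y^\nu\kappa^m\le e^{m\varepsilon^2/6}\varepsilon^{-j}u^j(1+c_0u^2)^{-m/2}\le e^{m\varepsilon^2/6}\Big(\frac j{c_0m\varepsilon^2}\Big)^{j/2}\le e^{m\varepsilon^2/6}B^j.
\]
Thus $J(m)\le\sqrt n\,e^{m\varepsilon^2/6}B^{(m-\nu)_+}$ for all $m\le N$. We split the expectation in (\ref{eq:factor}) into three cases.

(i) All $m_{ab}\le N/p+n^{2/3}$. Then the product is at most $R+C\delta+o(1)$.

(ii) All $m_{ab}\le\nu$, but (i) fails. The product is at most $n^{p^2/2}$. By Hoeffding's bound for the hypergeometric distribution, this case has probability at most $Ce^{-cn^{1/3}}$. It contributes $o(1)$.

(iii) Some $m_{ab}>\nu$. For each $a$ there is at most one such $b=b(a)$. Let $A\neq\emptyset$ be the set of $a$ for which it exists. There are at most $(p+1)^p$ patterns $(A,b(\cdot))$. For each of them the product is at most
\[
n^{p^2/2}e^\tau\prod_{a\in A}B^{m_{a,b(a)}-\nu}.
\]
We bound the unconditional expectation of this expression. Replace $\pi'$ by i.i.d.\ uniform labels. This costs a factor of at most $(k+1)^p$, since equal label counts are the most likely outcome. The factors then become independent, and each has expectation
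\[
B^{-\nu}\Big(\frac{B+p-1}p\Big)^N\le p^{-N}B^\tau e^{\tau}=e^{-2\tau}p^{-N/(\tau+1)}\le1.
\]
So this case contributes at most $n^Ce^{-\tau}p^{-N/(\tau+1)}\le n^Ce^{-c\sqrt n}$.

Altogether, $\E\mathcal L^2\le R+C\delta+o(1)$.

\emph{Comparison with a determinant.} Let $\mathcal D$ be $(\det G^TG)^{-p/2}$ divided by its mean. The determinant is a product of independent variables $\chi_m^2$, $k-n<m\le k$. For fixed real $\alpha$, Stirling's formula gives
\[
\E\chi_m^{-\alpha}=m^{-\alpha/2}\exp\big(\alpha(\alpha+2)/(4m)+O(m^{-2})\big).
\]
It follows that both $\E\mathcal D^2$ and $\E\mathcal D^{-1}$ equal $(1-n/k)^{-p^2/2}+o(1)\le R+o(1)$.

Next, $\E\mathcal{LD}$ is the mean of $\mathcal D$ under the planted law. Put $U=GW$. Given $(\pi,W)$, under either law the restriction of $G$ to $W^\perp$ is standard Gaussian and independent of $U$. So $\det G^TG$ is $\det U^TU$ times an independent factor whose distribution is the same under both laws.

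Under the Gaussian law, $(\det U^TU)^{-p/2}$ has mean $(1+o(1))k^{-p^2/2}$. Under the planted law, $\E\,\mathrm{tr}\,U^TU\le k(p-1+\varepsilon^2)$. By $\det U^TU\le(\mathrm{tr}\,U^TU/p)^p$ and Jensen's inequality,
\[
\E\mathcal{LD}\ge(1-o(1))\Big(\frac{p-1+\varepsilon^2}p\Big)^{-p^2/2}\ge R-C\delta-o(1).
\]
Therefore $\E(\mathcal L-\mathcal D)^2\le C\delta+o(1)$, and
\[
P(\mathcal L<\eta)\le P(\mathcal D<2\eta)+P(|\mathcal L-\mathcal D|>\eta)\le2\eta R+C\delta/\eta^2+o(1).
\]
Choose first $\eta$ and then $\delta$ small. $\square$

\medskip
{\it Proof of Theorem \ref{th:lower}}. Put $t=\lceil s/p\rceil$ and $N=n+t$. Enlarge $\Y$ to $pN$ i.i.d.\ points, which only makes separation harder. Write these points as $y_i=\rho_ig_i$ with $\rho_i>0$ and i.i.d.\ standard Gaussian $g_i$. For the ball, take $g_i$ to be $y_i/\|y_i\|$ times an independent copy of $\chi_n$. With probability $1-o(1)$, all $\rho_i\le2$ and all $\|y_i\|\le2\sqrt n$. A $\Lambda$-flat set of $g_i$ then gives a $2^{-d}\Lambda$-flat set of $y_i$.

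We claim that, with probability at least $1-\vartheta/2$, the $g_i$ can be split into $p$ sets of size $N$, each $\Lambda$-flat with
\begin{equation}\label{eq:Lambda}
\Lambda=c\,(n/s)^dp^{k/(s+4p^2)}.
\end{equation}
The theorem follows by applying Lemma \ref{lem:expel} to each set, conditionally on $\Y$, with failure probability $\vartheta/(4p)$.

For $p\ge2$, take $\eta,\delta$ from Lemma \ref{lem:planted} with $\vartheta/4$ in place of $\vartheta$. If $p=1$ or $t>\delta n$, the last factor in (\ref{eq:Lambda}) is bounded. Lemma \ref{lem:kashin}(a) with $h=d$ then proves the claim for any fixed partition.

Otherwise, work first under the planted law. Condition on $\pi$, on $W$, and on all $\ip{w_{\pi(i)}}{g_i}$. Let $G_a$ be the matrix of rows with label $a$. Then $v=G_aw_a$ is fixed, $\|v\|\le\varepsilon\sqrt N$, and the restriction of $G_a$ to $w_a^\perp$ is an $N\times(n-1)$ standard Gaussian matrix. Apply Lemma \ref{lem:kashin} to it, with $h=d-1$ and failure probability $\vartheta\eta/(4p)$.

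Part (a) gives $d-1$ vectors in $w_a^\perp$. Part (b) gives $w\perp w_a$ with
\[
\|G_a(w_a+w)\|_\infty\le C\varepsilon\sqrt{t/n}\le C_2t/(nB).
\]
The vector $nB(w_a+w)/(C_2t)$ lies at distance $nB/(C_2t)$ from $w_a^\perp$. Together, these $d$ vectors show that the rows of $G_a$ form a $cB(n/t)^d$-flat set. This is at least (\ref{eq:Lambda}), because $t\le s$ and
\[
\frac N{\tau+1}=\frac{pN}{pt+2p^2+2p}\ge\frac k{s+4p^2}.
\]
So the event $\mathcal B$ that no such partition exists has planted probability at most $\vartheta\eta/4$. Under the Gaussian law,
\[
P(\mathcal B)\le P(\mathcal L<\eta)+\eta^{-1}\E(\mathcal L\,\mathbf 1_{\mathcal B})\le\vartheta/2,
\]
which proves the claim. Finally, $k/s-k/(s+4p^2)\le4p^2(p+1)$ for $s\ge\sqrt n$. $\square$

\begin{rem}\normalfont
Formula (\ref{eq:law}) cannot be the threshold for all $p$ and $s$. If $s=1$, only one part in the proof of Theorem \ref{th:upper} has more than $n$ points. The factor $p^k$ may then be replaced by $\binom k{n+1}\le(ep)^{n+1}$, which is exponentially smaller when $p\ge3$.
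\end{rem}

\section{Limits of the AI Knowledge Transfer Framework}\label{sec:limits}

\subsection{General setup}

In \cite{TGSR}, $\Y$ is the set of states in which the student disagrees with the teacher, and $\M$ is the set of remaining states. Algorithm 2 of that paper returns $p$ units with $r=2$. Its pre-processing is affine, so Theorem \ref{th:upper} applies to it, whatever rules are used for clustering and for choosing the functionals.

Let the \emph{capacity} $k_{p,r}(M)$ be the largest $k$ with $\mathcal P_{p,r}(M,k)\ge1/2$. Almost surely, the hyperplane through any $n$ points of $\Y$ misses $\M$, and so does a thin slab around it. Hence $k_{p,r}(M)\ge pn$ for $r\ge2$, which is Baum's bound \cite{Baum}.

\begin{cor}\label{cor:capacity}
Let $\mu$ be as in Section \ref{sec:math}. Fix $p\ge1$, $r\ge2$, $a>1$ and $\gamma>0$, and let $n\to\infty$.
\begin{itemize}
\item[(a)] If $M=\lfloor n^a\rfloor$, then $k_{1,r}(M)=n+\Theta(n^{(r-a)/(r-1)})$ for $a<r$, and eventually $k_{1,r}(M)=n$ for $a>r$.
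\item[(b)] If $M=\lfloor n^a\rfloor$ and $p\ge2$, then
\[
k_{p,r}(M)=pn+(1+o(1))\,\frac{p\ln p}{a-1}\,\frac n{\ln n}.
\]
\item[(c)] If $M=\lfloor e^{\gamma n}\rfloor$, then eventually
\[
\frac{p\ln p}\gamma-4p^2-1\le k_{p,r}(M)-pn\le\frac{p\ln p}\gamma.
\]
\end{itemize}
\end{cor}

{\it Proof of Corollary \ref{cor:capacity}}. The probability $\mathcal P_{p,r}(M,k)$ does not increase with $k$, so it suffices to apply Theorems \ref{th:upper} and \ref{th:lower} at suitable $s$. In (a), take large and small multiples of $n^{(r-a)/(r-1)}$, or $s=1$ if $a>r$. In (b), $s=\lceil\beta n/\ln n\rceil$ gives $M_*=n^{1+(p\ln p)/\beta+o(1)}$. In (c), take the least integer $s>(p\ln p)/\gamma$ and the greatest integer $s<(p\ln p)/\gamma-4p^2$. If the latter is not positive, use Baum's bound. $\square$

\begin{rem}\normalfont
Suppose that the clusters are chosen independently of the data. One of them has at least $n+\lceil s/p\rceil$ points, so Theorem \ref{th:upper} for a single unit limits $M$ to order $n(n/s)^{r-1}$. For $\sqrt n\le s\le n$, the best clustering therefore gains a factor of order $p^{k/s}$.
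\end{rem}

\subsection{Knowledge Transfer with arbitrary logic}

One could also combine the thresholded functionals by a vote, a decision tree or further layers. For a fixed number of functionals, none of these improves on two-functional units in the leading order.

\begin{theorem}\label{th:logic}
Let $\mu$ be as in Section \ref{sec:math}, and fix $q\ge2$ and $\eta\in(0,1)$. There is $C$ such that, if $k\ge(\lfloor q/2\rfloor+\eta)n$ and $M\ge Cn$, the following holds with probability at least $1-Ce^{-n}$. For any functionals $\ell_1,\dots,\ell_q$, there are $y\in\Y$ and $x\in\M$ at which each predicate $\ell_i\ge0$ has the same truth value.
\end{theorem}

{\it Proof of Theorem \ref{th:logic}}. Put $b=\lfloor q/2\rfloor$. We may assume $k=\lceil(b+\eta)n\rceil$. Each of the following events has probability at least $1-Ce^{-n}$.

(i) For every $q$-dimensional subspace $L$, at most $\eta n/2$ points $y\in\Y$ have $\|P_Ly\|>K$. For a large constant $K$, this follows from (P3).

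(ii) No hyperplane has more than $(1+\eta/(4q))n$ points of $\Y$ within distance $\varepsilon_1$. Otherwise some $n+t$ points, with $t=\lfloor\eta n/(4q)\rfloor$, have $\sigma_1\le\varepsilon_1$. By Lemma \ref{lem:thin} with $d=1$, this has probability at most $2^k(C\varepsilon_1n/t)^t\le e^{-n}$, for a small constant $\varepsilon_1<1$.

(iii) Every intersection of $q$ open or closed half-spaces that has measure at least $\delta$ meets $\M$. These sets have VC dimension at most $Cn$. So, for any fixed $\delta>0$ and $M\ge C(\delta,q)n$, this is the $\varepsilon$-net theorem \cite{BEHW}.

Suppose these events hold and some $\ell_1,\dots,\ell_q$ violate the conclusion. We may assume that their linear parts $w_i$ are unit vectors in a $q$-dimensional subspace $L$. Put $\varepsilon=\varepsilon_1/(2q(K+1))$. Call $y\in\Y$ \emph{good} if $\|P_Ly\|\le K$, and \emph{near $i$} if $|\ell_i(y)|\le\varepsilon$. Join two indices $i\ne j$ by an edge if some good point is near both and $\min_\pm\|w_i\pm w_j\|\le\varepsilon$.

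We claim that every good point $y$ is near two adjacent indices or near at least three indices. Suppose not. For each index near $y$, let $v_i=\pm w_i$ point into the half-space containing $y$. There is a unit vector $u\in L$ with $\ip u{v_i}>\varepsilon/2$ for all these indices. If there are two of them, take $u=(v_i+v_j)/\|v_i+v_j\|$. Every $x$ with
\[
\|P_Lx-P_Ly-\varepsilon u/2\|<\varepsilon^2/4
\]
then has the same truth values as $y$. By (P1) these $x$ have measure at least $\delta=c\varepsilon^{2q}$, which contradicts (iii).

If $i$ and $j$ are adjacent, then $\big||\ell_i|-|\ell_j|\big|\le2(K+1)\varepsilon$ at all good points. So the good points near the indices of one connected component lie within $\varepsilon_1$ of a single hyperplane. Let there be $\alpha$ components with at least two indices and $\beta$ isolated indices, so that $2\alpha+\beta\le q$. A good point near none of the $\alpha$ components is near at least three isolated indices.

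Put $\beta'=\beta/3$ if $\beta\ge3$ and $\beta'=0$ otherwise. Then $\beta'\le\lfloor\beta/2\rfloor$. By (ii), the number of good points is at most
\[
(\alpha+\beta')\Big(1+\frac\eta{4q}\Big)n\le b\Big(1+\frac\eta{4q}\Big)n\le\Big(b+\frac\eta8\Big)n.
\]
By (i) it is at least $(b+\eta/2)n$, a contradiction. $\square$

\section{Example}\label{sec:example}

Suppose that a student can evaluate six additional thresholded functionals and must preserve $M=n^3$ correct states. Counting dichotomies leaves room for about $6n$ errors. Corollary \ref{cor:capacity} and Theorem \ref{th:logic} give the actual capacities in our model as $n\to\infty$:

\begin{center}
\begin{tabular}{ll}
\hline
Design & Capacity\\
\hline
one unit of six functionals & $n+\Theta(n^{3/5})$\\
two units of three & $2n+(\ln2+o(1))\,n/\ln n$\\
three units of two & $3n+(\tfrac32\ln3+o(1))\,n/\ln n$\\
best Boolean function of six & $3n+o(n)$\\
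\hline
\end{tabular}
\end{center}

\section{Conclusion}\label{sec:conclusion}

For i.i.d.\ Gaussian or equidistributed states, the range $k\ll n$ of a two-functional unit extends to $k=n$. It extends no further unless $M=O(n^2)$. For fixed $p$ and $r\ge2$, formula (\ref{eq:law}) gives the threshold up to constants for $1\le s\le n$ when $p=1$, and for $\sqrt n\le s\le n$ when $p\ge2$. When $M/n\to\infty$, pairing the functionals as in \cite{TGSR} is asymptotically the best use of any fixed number $q\ge2$ of them.

For $p\ge2$ and $s=o(\sqrt n)$, our bounds differ by the shift $4p^2$ in the exponent. The partition in Theorem \ref{th:lower} is only shown to exist, and we do not know whether an efficient clustering algorithm can gain the factor $p^{k/s}$. Product distributions, and errors distributed differently from the correct states, are not covered.

\end{document}
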